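# Estimating Frequency Moments using Polynomials of Linear Sketches: the Trade-off between Degree and Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganguly's roots-of-unity algorithm estimates the frequency moment $F_k$ by evaluating one polynomial of degree $k$ in $O(n^{1-\frac{1}{k-1}})$ linear counters. For unrestricted estimators, $\Theta(n^{1-2/k}\log n)$ counters are known to be necessary and sufficient. We show that the degree accounts for this gap.

Consider linear sketches of real vectors whose estimate is an arbitrary function of $T$ polynomials of degree at most $d$ in the counters, chosen independently of the input. Fix $k>2$, an accuracy $\epsilon\le 1/2$, and a sufficiently large constant $T$. We prove that, for every degree $k/2<d\le\ln n$, the optimal number of counters is
$$\Theta\Big(d\cdot n^{(1-\frac2k)\frac{d}{d-1}}\Big).$$
If $T$ grows, the lower bound loses only a factor $T^{O(1)}$. The formula gives Ganguly's bound at $d=k$ and the unrestricted optimum at $d=\Theta(\log n)$.

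## 1 Introduction

A stream of insertions and deletions over the items $[n]=\{1,\dots,n\}$ defines a frequency vector $f$. A linear sketch maintains the $m$ counters $Af$, for a random $m\times n$ matrix $A$. We study how many counters are needed to estimate $F_k=\sum_l|f_l|^k$, for a fixed real $k>2$.

Alon, Matias and Szegedy [1] estimate $F_2$ by averaging squares of counters. Ganguly [10] extends this to every integer $k$. He multiplies the frequencies by random $k^{th}$ roots of unity, hashes them into $O(n^{1-\frac1{k-1}})$ buckets, and adds up the real parts of the $k^{th}$ powers of the buckets. Coppersmith and Kumar [8] reach the same exponent with different coefficients. Indyk and Woodruff [13] later obtained the exponent $1-2/k$, and $O(n^{1-2/k}\log n)$ counters are now known to suffice [2, 3, 11]. These later algorithms compare individual counters with each other or with thresholds. This leaves open how far one can go with a few polynomial aggregates, given better coefficients or better polynomials.

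We allow any matrix $A$, any $T$ polynomials of degree at most $d$ in the counters, and any function of their exact values. Let
$$M(n,d)=d\cdot n^{(1-\frac2k)\frac d{d-1}}.$$
For fixed accuracy and $k/2<d\le\ln n$, we show that $O(M(n,d))$ counters suffice with $T=O(1)$, and that $\Omega(M(n,d)/T^{C})$ counters are necessary, where $C$ is an absolute constant. The implied constants do not depend on $d$. For constant $T$, large enough for the upper bound, this has three consequences.

1. *Roots of unity are optimal for their degree.* We have $M(n,k)=k\,n^{1-\frac1{k-1}}$. For even $k$, the algorithm of [10] is valid on all real vectors, and no sketch of degree $k$ beats it by more than a constant factor. For odd $k$ it is valid on non-negative vectors, where it is optimal up to a factor $O(\log^2 n)$.
2. *Each further degree saves a power of $n$,* as long as $d$ is constant. For $F_3$, the degrees $2,3,4$ require $\Theta(n^{2/3})$, $\Theta(n^{1/2})$ and $\Theta(n^{4/9})$ counters.
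3. *Optimal size needs logarithmic degree.* The size $O(n^{1-2/k}\log n)$ is attainable if and only if $d=\Omega(\log n)$.

As in [4, 11], we count real counters rather than bits, and the inputs are real vectors. The polynomials may be random, but they are not chosen adaptively.

*Lower bounds.* Andoni, Nguyen, Polyanskiy and Wu [4] prove that every linear sketch needs $\Omega(n^{1-2/k}\log n)$ counters. Ganguly and Woodruff [11] determine the dependence on the failure probability. For constant $d$ and $T$, our bound is larger by a power of $n$. We know of no earlier lower bound for this problem that depends on the degree of the estimator. Our hard input is a variant of the one in [4], a Gaussian vector with one spike.

*Other related work.* The low-degree method [15] suggests the value $M(n,d)$, but it controls only means and variances. Diakonikolas, Kane, Liu and Pittas [9] rule out polynomial threshold tests for a different problem. Hsieh et al. [12] bound the total variation distance for symmetric polynomial statistics, assuming that polynomials of much higher degree have small advantage. Our statistics need not be symmetric, and our spike can become visible at the very next degree. Our algorithm combines the power sums of [10], the exponential scaling of Andoni [2], and the hashing of [7].

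Section 2 states the results and describes the method. Section 3 contains the proofs, and Section 4 lists what remains open.

## 2 An overview of the method

### 2.1 Sketches with polynomial statistics

An *$(m,d,T)$-sketch* is a random triple $(A,Q,\Psi)$, independent of the input. Here $A$ is a real $m\times n$ matrix, $Q:\mathbb R^m\to\mathbb R^T$ has polynomial components of degree at most $d$, and $\Psi:\mathbb R^T\to\mathbb R$ is a Borel function. The sketch is *$\epsilon$-accurate* if, for every $f\in\mathbb R^n$,
$$\Pr\{|\Psi(Q(Af))-F_k|\le\epsilon F_k\}\ge 2/3.$$
The algorithm of [10] has $d=k$ and $T=1$, with two real counters for each complex one. Taking a median of averages only increases $T$. With $T=m$ the model contains every linear sketch, so for fixed $d$ the lower bound must lose some power of $T$.

### 2.2 Summing $d^{th}$ powers over a hash table

Choose uniform hash functions $\phi:[n]\to[B]$ and $\psi:[B]\to[T_1]$, uniform signs $x_l$ and $w_b$, and standard exponential variables $u_l$, all fully independent. Define
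$$v_l=x_lf_lu_l^{-1/k},\qquad Z_b=\sum_{\phi(l)=b}v_l,\qquad Y_j=\sum_{\psi(b)=j}w_bZ_b^d.$$
The $Z_b$ are the counters and the $Y_j$ are the statistics. Let $V=\max_l|v_l|$ and $\hat V=\max_j|Y_j|^{1/d}$. As in [2], $F_k/V^k$ is a standard exponential variable, so it suffices to approximate $V$.

**Lemma 1.** *For every $\zeta\in(0,1)$ there are $C_1$ and $T_1$, depending only on $k$ and $\zeta$, with the following property. If $k/2<d\le\ln n$, $B\ge C_1M(n,d)$ and $F_k=1$, then $\Pr\{|\hat V-V|>\zeta\}\le\zeta$.*

**Theorem 2.** *Let $0<\epsilon\le1/2$ and $k/2<d\le\ln n$. There is an $\epsilon$-accurate $(m,d,T)$-sketch with $m=O_{k,\epsilon}(M(n,d))$ and $T=O_{k,\epsilon}(1)$. Each update changes $O(\epsilon^{-2})$ counters.*

### 2.3 Hiding a spike from the statistics

The lower bound reduces to detecting a spike of height $\lambda$ in one of $N$ Gaussian coordinates. A sum of $d^{th}$ powers detects it at a height of order $\sqrt d\,N^{1/(2d)}$. We must show that no function of a few polynomials of degree $d$ does much better. Variance bounds do not suffice, because $\Psi$ can exploit cancellation. For example, from $Q_1$ and $Q_1^2+10^{-100}Q_2$ it recovers $Q_2$.

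We therefore cancel the effect of the spike exactly, by slightly moving $T$ other Gaussian variables $s$. Below, $\mathrm{TV}$ is the total variation distance between laws, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

**Lemma 3.** *There is an absolute constant $C_0$ such that the following holds. Let $d\ge2$, let $R:\mathbb R^N\times\mathbb R^T\to\mathbb R^T$ be a polynomial map of degree at most $d$, and let $(\xi,s)$ be standard Gaussian. Let $\pi$ be the probability that the Jacobian $\partial_sR$ is singular or $\|(\partial_sR)^{-1}\partial_\xi R\|>1000T^2$. Suppose that*
$$\Lambda:=N^{1/(2d)}(2T)^{-C_0}\ge1\qquad\text{and}\qquad0\le\lambda\le\Lambda\sqrt d/T.$$
*Then*
$$\frac1N\sum_{i=1}^N\mathrm{TV}\big(R(\xi+\lambda e_i,s),\,R(\xi,s)\big)\le\pi+0.05.$$

By Cramer's rule, the required velocity of $s$ is a ratio of determinants of degree up to $T(d-1)$. Treating these as arbitrary polynomials of that degree would give the wrong exponent. The key point is that they are polynomials in *few* polynomials of degree $d-1$. This forces their $j^{th}$ Taylor coefficient along a typical coordinate to decay like $N^{-\lceil j/(d-1)\rceil/2}$.

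Lemma 3 yields the main result.

**Theorem 4.** *There are an absolute constant $C$ and a constant $c_k>0$ such that, for $2\le d\le\ln n$ and $T\ge1$, every $\frac12$-accurate $(m,d,T)$-sketch satisfies*
$$m\ge c_k\,T^{-C}M(n,d).$$
*If accuracy is required only on non-negative real vectors, then $m\ge c_kT^{-C}M(n,d)/\ln^2n$.*

## 3 Analysis

*Known results.* We use the following five facts, in which $C$ denotes absolute constants.

- **(A) Rosenthal's inequality** [19]. For independent centered variables $X_l$ and $q\ge2$,
$$\mathbf E\Big|\sum X_l\Big|^q\le C^q\Big[\big(q\sum\mathbf EX_l^2\big)^{q/2}+q^q\sum\mathbf E|X_l|^q\Big].$$
- **(B) Anti-concentration** [6]. If $P$ has degree at most $D$ in standard Gaussian variables and $\mathbf EP^2=1$, then $\Pr\{|P|\le u\}\le CDu^{1/D}$.
- **(C) Average sensitivity** [18]. Let $P$ have degree at most $D$, and let $x\in\{\pm1\}^N$ and $i\in[N]$ be uniform. Flipping $x_i$ changes the truth value of $P(x)\ge0$ with probability at most $8D/\sqrt N$. This is the recently proved asymptotic Gotsman–Linial conjecture.
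- **(D) The inequalities of Remez and Bernstein** [5]. Let $D\ge2$. A real univariate polynomial of degree at most $D$ that is bounded by $1$ in absolute value on all but a $D^{-2}$ fraction of $[-1,1]$ is bounded by $9$ on $[-1,1]$. It is then bounded by $9e^{D|\tau|}$ at every complex $\tau$.
- **(E) Partitioning vectors** [16, Corollary 1.5]. Suppose $\sum a_la_l^\top\preceq I$ and $\|a_l\|^2\le u$ for all $l$. For every integer $q\ge1$, the indices split into $q$ classes, each satisfying $\sum a_la_l^\top\preceq(q^{-1/2}+u^{1/2})^2I$. (The cited statement assumes that the full sum equals $I$, which can be arranged by adding short vectors.)

*Overview of the analysis.* Section 3.1 analyzes the algorithm. Sections 3.2 and 3.3 show that the determinants in Cramer's rule barely change as the spike grows. Section 3.4 proves Lemma 3, and Section 3.5 proves Theorem 4.

### 3.1 Accuracy of the algorithm

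In this section, implied constants depend only on $k$.

*Proof (of Lemma 1).* Since $d$ is an integer greater than $k/2$, we have $1-k/(2d)\ge\gamma$ for some $\gamma=\gamma(k)>0$. From $\Pr\{|v_l|>t\}\le|f_l|^kt^{-k}$ we obtain
$$\mathbf E\,\#\{l:|v_l|>t\}\le t^{-k},\qquad\mathbf E\sum_{l:\,|v_l|\le t}v_l^{2d}\le\int_0^t2d\,u^{2d-1-k}\,du\le\frac{t^{2d-k}}\gamma.\tag1$$
Also, $\mathbf E\sum v_l^2=\Gamma(1-2/k)F_2=O(n^{1-2/k})$ by Hölder's inequality.

Let $p=\zeta/7$, and let $\theta\in(0,1)$ be chosen later. Call an item *heavy* if $|v_l|>\theta$, *light* if $|v_l|\le\theta/d$, and *medium* otherwise. Split the vector of counters accordingly as $Z=Z^{\rm heavy}+Z^{\rm med}+Z^{\rm light}$.

Except with probability $2p$, there are at most $\theta^{-k}/p$ heavy items and at most $(d/\theta)^k/p$ items that are not light. Except with further probability $p$, the latter lie in distinct buckets, provided $B\ge(d/\theta)^{2k}/p^3$. This holds for large $C_1$, because $d\le\ln n$ and $M(n,d)\ge n^{1-2/k}$. Except with further probability $p$, the buckets of heavy items have distinct values of $\psi$, provided $T_1\ge\theta^{-2k}/p^3$.

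When the medium items lie in distinct buckets, (1) and Markov's inequality give $\|Z^{\rm med}\|_{2d}=O(\theta^\gamma/p)$, except with probability $p$. For the light items, apply (A) to each bucket and use (1):
$$\mathbf E\|Z^{\rm light}\|_{2d}^{2d}\le O(1)^d\Big[\frac{d^dn^{(1-2/k)d}}{B^{d-1}}+d^{2d}(\theta/d)^{2d-k}\Big]\le O(1)^d\big[d\,C_1^{1-d}+d^k\theta^{2d-k}\big].$$
So, except with further probability $p$,
$$\|Z-Z^{\rm heavy}\|_{2d}\le\nu,\qquad\text{where }\nu=O\big((C_1^{-1/4}+\theta^\gamma)/p\big).$$

Let $Y'_j$ be the contribution to $Y_j$ of the buckets without a heavy item. Averaging over the signs $w_b$ alone gives $\mathbf E_w\sum_j(Y_j')^2\le\nu^{2d}$. Except with probability $p$, we thus have $|Y'_j|^{1/d}\le\nu/p$ for all $j$.

Now use $\big||a+b|^{1/d}-|a|^{1/d}\big|\le|b|^{1/d}$. If $Y_j$ contains the heavy item $l$, then $|Y_j|^{1/d}$ is within $2\nu/p$ of $|v_l|$. If it contains none, then $|Y_j|^{1/d}\le\nu/p$. Hence $|\hat V-V|\le2\nu/p+\theta$ with probability at least $1-7p$. Choose $\theta$ small, and then $C_1$ and $T_1$ large. $\square$

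*Proof (of Theorem 2).* The case $f=0$ is trivial, so by homogeneity assume $F_k=1$. Then $\Pr\{V^k\ln2\le t\}=2^{-1/t}$. Apply Lemma 1 with $\zeta$ a small enough multiple of $\epsilon$. Each of the events $\hat V^k\ln2<1-\epsilon$ and $\hat V^k\ln2>1+\epsilon$ then has probability at most $1/2-\Omega(\epsilon)$. Return the median of $O(\epsilon^{-2})$ independent copies of $\hat V^k\ln2$. $\square$

### 3.2 Moving a few coordinates

*Notation: moderate quantities.* In Sections 3.2–3.4 we assume the hypotheses of Lemma 3. We write $y=(\xi,s)$, and $i$ is uniform in $[N]$ and independent of $y$. Put
$$D=Td,\qquad\rho=\sqrt d/T,\qquad r=2T^2(T+2)^d,\qquad K=1000rD^3.$$
A quantity is *moderate* if it is at most $(2T)^{Cd}$, for an absolute constant $C$ that does not depend on $C_0$. Thus $D$, $K$, $e^d$ and products of boundedly many moderate quantities are moderate. Since $\Lambda^dN^{-1/2}=(2T)^{-C_0d}$, choosing $C_0$ large ensures that
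$$(\text{moderate})\cdot\Lambda^jN^{-1/2}\le1\qquad(0\le j\le d)\tag2$$
in each of the finitely many places where we need it.

*Notation: oscillation.* For a polynomial map $U$ into a Euclidean space, a variable $y_j$ and a radius $t$, let
$$\mathrm{osc}(U,y_j,t)=\Big(\sum_{q\ge1}\big\|t^q\,\partial_{y_j}^qU(y)/q!\big\|^2\Big)^{1/2}.$$
By Parseval's identity, this is at most the maximum of $\|U(y+\tau e_j)-U(y)\|$ over complex $\tau$ with $|\tau|=t$. Following an idea of Kane [14], we compare it with the value of $U$ at the same point.

**Lemma 5.** *Let $\eta=10^{-3}(2K)^{-3}$ and $\kappa=1/(5T^2D)$. There are $\delta_0$ and $\rho_1\le1$, with $\delta_0\sqrt N$ and $1/\rho_1$ moderate, such that for every polynomial map $U$ of degree at most $D$ and every $j\in[T]$,*
$$\Pr\{\mathrm{osc}(U,\xi_i,\rho)>\delta_0\|U(y)\|\}\le\eta,\qquad\Pr\{\mathrm{osc}(U,s_j,\rho_1)>\kappa\|U(y)\|\}\le\eta.$$

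*Proof.* Let $w$ be a standard Gaussian vector and $P=\langle w,U\rangle$. For fixed $y$ and $i$, $\mathrm{osc}(P)^2$ is a positive semidefinite quadratic form in $w$. Its mean is $\mathrm{osc}(U)^2$ and its second moment is at most $3\,\mathrm{osc}(U)^4$. By the Paley–Zygmund inequality, $\mathrm{osc}(P)\ge\mathrm{osc}(U)/2$ with probability at least $3/16$. Also, $|P(y)|\le2\|U(y)\|$ with probability at least $0.95$. So both hold with probability at least $1/8$.

It therefore suffices to treat a nonzero scalar polynomial $P$, with $\delta_0/4$, $\kappa/4$ and $\eta/8$ in place of $\delta_0$, $\kappa$ and $\eta$. Let $\eta'=\eta/24$, and normalize so that $\mathbf EP^2=1$.

*The first bound.* By (B) and Chebyshev's inequality, the event $\mathcal G=\{e^{-\ell}\le|P(y)|\le e^\ell\}$ has probability at least $1-\eta'$, for some $\ell=O(D\ln(D/\eta'))$.

Let $y'$ be $y$ with $\xi_i$ resampled. We may generate $\xi$ by drawing two Gaussian candidates for each coordinate and letting a uniform sign select one. The selected value is affine in the sign, and flipping the sign resamples the coordinate. By (C), any fixed threshold $\theta$ therefore separates $P(y)$ from $P(y')$ with probability at most $8D/\sqrt N$.

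Integrate this bound against the measure $d\theta/|\theta|$ on $e^{-\ell-1}\le|\theta|\le e^{\ell+1}$, whose mass is $4(\ell+1)$. Let $0<\mu\le1$. If $\mathcal G$ holds and $|P(y')-P(y)|>\mu|P(y)|$, then the separating thresholds have measure at least $\ln(1+\mu)\ge\mu/2$. Hence
$$\Pr\{\mathcal G\text{ and }|P(y')-P(y)|>\mu|P(y)|\}\le\frac{64(\ell+1)D}{\mu\sqrt N}.$$

Given $y$ and $i$, let $E$ be the set of new values of $\xi_i$ that change $P$ by more than $\mu|P(y)|$. By Markov's inequality, except with probability $2\eta'$, the Gaussian measure of $E$ is at most $64(\ell+1)D/(\eta'\mu\sqrt N)$. Except with further probability $\eta'$, we have $e^{\xi_i^2/2}\le2/\eta'$. The Gaussian density on $[\xi_i-\sqrt d,\xi_i+\sqrt d]$ is then at least $(\eta'/2)^2e^{-d}/3$.

So we can choose $\mu$, with $\mu\sqrt N$ moderate, such that $E$ covers at most a $D^{-2}$ fraction of this interval. By (2), $\mu\le1$. Now (D), rescaled to the interval, gives
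$$\mathrm{osc}(P,\xi_i,\rho)\le9e^{D/T}\mu|P(y)|=9e^d\mu|P(y)|.$$
Take $\delta_0=36e^d\mu$.

*The second bound.* Fix all variables except $s_j$. Unless $P$ becomes zero, it has at most $D$ complex roots. With probability at least $1-\eta'$, all of them are at distance at least $\eta'/D$ from $s_j$. Factoring $P$ then gives $\mathrm{osc}(P,s_j,\rho_1)\le(e^{D^2\rho_1/\eta'}-1)|P(y)|$. Take $\rho_1=\kappa\eta'/(8D^2)$. $\square$

Next let $i_1,\dots,i_K$ be uniform in $[N]$, independent of each other and of $y$. Expand
$$U\Big(\xi+\rho\sum_{l=1}^Kt_le_{i_l},\ s+\rho_1\sigma\Big)=\sum_{\alpha,\beta}c_{\alpha\beta}\,t^\alpha\sigma^\beta.\tag3$$
Let $\delta=K^2D\delta_0$, so that $\delta\sqrt N$ is moderate. Each distinct variable $t_l$ in a monomial contributes a factor $\delta$.

**Lemma 6.** *Let $U$ have degree at most $D$. With probability at least $0.999$,*
$$\sum_{\beta\ne0}\|c_{0\beta}\|\le\tfrac14\|U(y)\|,\tag4$$
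$$\sum_{\alpha:\,|\mathrm{supp}\,\alpha|=a}\ \sum_\beta\|c_{\alpha\beta}\|\le2\delta^a\|U(y)\|\quad\text{for all }a.\tag5$$

*Proof.* Introduce the variables $t_1,\dots,t_K,\sigma_1,\dots,\sigma_T$ one at a time. At each stage, let $U_{a,a'}$ be the vector of coefficients of the monomials that involve exactly $a$ of the $t$'s and $a'$ of the $\sigma$'s introduced so far. It is a polynomial map of $y$ of degree at most $D$, and it does not depend on the indices not yet used.

Introducing $t_l$ appends to $U_{a+1,a'}$ a vector of norm $\mathrm{osc}(U_{a,a'},\xi_{i_l},\rho)$. Introducing $\sigma_j$ appends to $U_{a,a'+1}$ a vector of norm $\mathrm{osc}(U_{a,a'},s_j,\rho_1)$. Apply Lemma 5 to each of these, at most $(2K)^3$ times in all.

With probability at least $0.999$, every application succeeds. Induction then gives, at the end,
$$\|U_{a,a'}\|\le\binom Ka\binom T{a'}\delta_0^a\kappa^{a'}\|U(y)\|.$$
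This vector lists at most $(KD)^a(TD)^{a'}$ coefficients, so their norms add up to at most $\delta^a5^{-a'}\|U(y)\|$. Sum over $a'$. $\square$

### 3.3 Moving one coordinate far

For the coefficient of a pure power $t_l^j$, inequality (5) gives only one factor $\delta$. The next lemma supplies more. It is a quantitative relative of the classical fact that a sum of few products of forms has a large singular locus [20].

For $S\subseteq[K]$, write $\partial_S=\prod_{l\in S}\partial/\partial t_l$. Let $\mathbb D^S$ be the set of $t\in\mathbb C^K$ supported on $S$ with all $|t_l|\le1$.

**Lemma 7.** *Let $\mathcal I\subseteq\mathbb C[t_1,\dots,t_K]$ be an ideal generated by at most $r$ homogeneous polynomials of positive degree. Let $1\le b\le K$ and $\mathcal P\subseteq\mathcal I^b$. Suppose that $|\partial_SP|\le\nu$ on $\mathbb D^{[K]}$ whenever $P\in\mathcal P$ and $|S|=b$. Then all but at most $rb^2$ indices $l$ satisfy*
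$$|P(e_l)|\le(2K)^{b-1}\nu\quad\text{for all }P\in\mathcal P.$$

*Proof.* Let $\nu_a=(2K)^{b-a}\nu$. We construct sets $[K]=\Omega_b\supseteq\dots\supseteq\Omega_1$, losing at most $rb$ indices at each step, such that
$$|\partial_SP|\le\nu_a\ \text{ on }\mathbb D^{\Omega_a},\qquad\text{for }P\in\mathcal P,\ S\subseteq\Omega_a,\ |S|=a.$$
Since $P(0)=0$, the case $a=1$ proves the lemma.

Suppose that $\Omega_{a+1}$ is given, with $1\le a<b$. Let $S\subseteq\Omega_{a+1}$ have size $a$. For $t\in\mathbb D^{\Omega_{a+1}}$, let $t_S$ be $t$ with the coordinates outside $S$ set to zero. Integrating along the segment from $t_S$ to $t$ gives
$$|\partial_SP(t)-\partial_SP(t_S)|\le K\nu_{a+1}.\tag6$$
Call $S$ *bad* if $|\partial_SP(u)|>K\nu_{a+1}$ for some $P\in\mathcal P$ and $u\in\mathbb D^S$.

Suppose that $S_0,\dots,S_r$ are disjoint bad sets, with witnesses $(P_j,u_j)$. Substitute $t=\sum_j\zeta_ju_j$ into the generators of $\mathcal I$. This gives at most $r$ homogeneous equations in $r+1$ complex unknowns, so there is a nonzero solution $\zeta$. Scale it so that an entry $\zeta_j$ of largest modulus equals $1$. Then $t\in\mathbb D^{\Omega_{a+1}}$ and $t_{S_j}=u_j$. Since $a<b$, the polynomial $\partial_{S_j}P_j$ lies in $\mathcal I$ and vanishes at $t$. This contradicts (6).

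A maximal family of disjoint bad sets therefore has at most $r$ members. Delete their union to obtain $\Omega_a$. No bad set remains, and (6) gives the bound $2K\nu_{a+1}=\nu_a$. $\square$

We apply this to the denominator and the numerators in Cramer's rule,
$$\Delta=\det\partial_sR,\qquad W=\mathrm{adj}(\partial_sR)\,\partial_\xi R.$$
Both have degree at most $D$. We denote the columns of the $T\times N$ matrix $W$ by $W_i$.

**Lemma 8.** *There is a moderate multiple $\omega$ of $\Lambda^{d-1}N^{-1/2}$ such that the following holds for each $U\in\{\Delta,W\}$. With probability at least $0.996$ over $(y,i)$,*
$$\|U(\xi+\tau e_i,s+\rho_1\sigma)-U(\xi,s+\rho_1\sigma)\|\le\omega\|U(y)\|\tag7$$
*for all complex $\tau$ and $\sigma$ with $|\tau|\le\Lambda\rho$ and $\|\sigma\|_\infty\le1$.*

*Proof.* Again let $P=\langle w,U\rangle$ with $w$ standard Gaussian. Suppose that (7) fails at $(y,i)$, and let $u$ be an offending difference. By considering the longer of its real and imaginary parts, $|\langle w,u\rangle|\ge\|u\|/3$ with probability at least $0.6$. Also, $|P(y)|\le2\|U(y)\|$ with probability at least $0.95$. So (7) fails for $P$, with $\omega/6$ in place of $\omega$, for at least half of all $w$. It suffices to bound the probability of this failure by $0.002$ for each fixed $w$.

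For fixed $w$, $P$ is a polynomial in at most $2T^2$ polynomials of degree at most $d-1$. These are the entries of $\partial_sR$ and, if $U=W$, the entries of $(\partial_\xi R)w^\top$. Fix $y$ and $i_1,\dots,i_K$, and make the substitution (3) in each of them. Split the coefficient of each $\sigma^\beta$ into parts that are homogeneous in $t$. This produces at most $r$ forms in $t$, each of degree at most $d-1$. Let $\mathcal I$ be the ideal generated by those of positive degree.

For $1\le j\le D$, let $P_{j,\sigma}(t)$ be the part of degree $j$ in $t$ of the expansion (3) of $P$. It is a linear combination of products of the generators, and each product has at least $b=\lceil j/(d-1)\rceil$ factors. Thus $P_{j,\sigma}\in\mathcal I^b$ for every $\sigma$.

Assume (5) for $P$, and let $|S|=b$. The operator $\partial_S$ kills every monomial with fewer than $b$ distinct variables $t_l$, and multiplies the other coefficients by at most $D^b$. Since $\delta\le1/2$ by (2),
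$$|\partial_SP_{j,\sigma}|\le4(D\delta)^b|P(y)|\quad\text{on }\mathbb D^{[K]},\quad\text{for }\|\sigma\|_\infty\le1.$$
For each $j$, apply Lemma 7 to the family $\{P_{j,\sigma}:\|\sigma\|_\infty\le1\}$. All but $rD^3=K/1000$ indices $l$ then satisfy $|P_{j,\sigma}(e_l)|\le4(2KD\delta)^b|P(y)|$ for all $j$ and $\sigma$.

For such an $l$ and for $|\tau|\le\Lambda\rho$, use $j\le b(d-1)$ and then (2):
$$\Big|\sum_{j=1}^D(\tau/\rho)^jP_{j,\sigma}(e_l)\Big|\le4\sum_{j=1}^D\big(2KD\delta\Lambda^{d-1}\big)^{\lceil j/(d-1)\rceil}|P(y)|\le8KD^2\delta\Lambda^{d-1}|P(y)|.$$
This is (7) for $P$ and $i=i_l$ with the factor $\omega/6$, where $\omega=48KD^2\delta\Lambda^{d-1}$.

Finally, choose $l$ uniformly in $[K]$. Then $(y,i_l)$ has the law of $(y,i)$, and the failure probability is at most $0.001+0.001$. $\square$

### 3.4 Cancelling the spike

We transport the Gaussian measure along a vector field obtained by inverting a Jacobian. Such fields are standard in Malliavin calculus; see [17] for their use in total variation bounds.

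*Proof (of Lemma 3).* Call $(y,i)$ *good* if the following conditions hold.

1. $\Delta(y)\ne0$ and $\|W(y)\|\le1000T^2|\Delta(y)|$.
2. Inequalities (4) and (7) hold for both $\Delta$ and $W$.
3. The coefficients of $W$ in (3) satisfy $\sum_\beta\|c_{0\beta}e_i\|\le20\|W(y)\|/\sqrt N$.
4. $\|s\|\le10\sqrt T$.

Conditions 1, 2 and 4 fail with probability at most $\pi$, $0.01$ and $0.01$, respectively. Under (4), Minkowski's inequality gives
$$\sum_{i=1}^N\Big(\sum_\beta\|c_{0\beta}e_i\|\Big)^2\le\big(\tfrac54\|W(y)\|\big)^2,$$
so condition 3 fails for at most a $0.004$ fraction of the indices $i$. Hence $(y,i)$ is good except with probability $\pi+0.024$.

Let $X=W_i/\Delta=(\partial_sR)^{-1}\partial_{\xi_i}R$. Fix a good pair, and consider the points $(\xi+\tau e_i,s+\rho_1\sigma)$ of Lemma 8. Since $\omega\le1/4$ by (2), at all of these points
$$|\Delta|\ge|\Delta(y)|/2\qquad\text{and}\qquad\|W_i\|\le(\omega+20/\sqrt N)\|W(y)\|.$$
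So $\lambda\|X\|$ is at most a moderate multiple of $\Lambda^dN^{-1/2}$ there. By (2),
$$\lambda\|X\|\le10^{-4}\rho_1/T.\tag8$$
Cauchy's estimate then gives $\lambda|\mathrm{div}_sX|\le2\cdot10^{-4}$ when $\|\sigma\|_\infty\le1/2$.

For fixed $\xi$ and $i$, consider the differential equation
$$\dot s(\tau)=-X(\xi+\tau e_i,s(\tau))$$
on the open set where $\Delta\ne0$. Along a solution, $R(\xi+\tau e_i,s(\tau))$ is constant. The map $\Phi:s(0)\mapsto s(\lambda)$ is a diffeomorphism from its open domain onto its image.

By (8), this domain contains every $s$ for which $(y,i)$ is good, and the solution moves such an $s$ by at most $10^{-4}\rho_1/T$. By Liouville's formula, the Jacobian determinant of $\Phi$ at $s$ is at least $e^{-0.0002}$. By condition 4, the Gaussian density at $\Phi(s)$ is at least $e^{-0.002}$ times the density at $s$.

Change variables and average over $\xi$. For every $i$ and every Borel set $\mathcal E$, we get
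$$\Pr\{R(\xi+\lambda e_i,s)\in\mathcal E\}\ge0.99\,\Pr\{R(\xi,s)\in\mathcal E\text{ and }(y,i)\text{ is good}\}.$$
The $i^{th}$ distance is therefore at most $0.01+\Pr\{(y,i)\text{ is not good}\}$. Average over $i$. $\square$

### 3.5 From sketches to spikes

*Proof (of Theorem 4).* Let $g\in\mathbb R^n$, $H\in\mathbb R^{n\times T}$ and $s\in\mathbb R^T$ be independent and standard Gaussian. Put $f^0=g+Hs/\sqrt T$. Given $s$, each coordinate is Gaussian with variance $1+\|s\|^2/T$, so $\mathbf E\|f^0\|_k^k=O_k(n)$ uniformly in $T$. Choose $h=O_k(n^{1/k})$ such that $\|f^0\|_k\le h$ with probability at least $0.99$. Let $f^1=f^0+3he_l$, with $l$ uniform in $[n]$.

On this event, $F_k(f^0)\le h^k$ and $F_k(f^1)>4h^k$. Comparing the estimate with $2h^k$ identifies each input with probability at least $0.66$. So some fixed $A$ and $Q$ satisfy
$$\mathrm{TV}\big(Q(Af^0),Q(Af^1)\big)\ge0.32.\tag9$$
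Replace the rows of $A$ by an orthonormal basis of their span, and compose $Q$ with the corresponding linear map. This does not increase $m$. Now $1\le m\le n$, and the columns of $A$ satisfy $\sum a_la_l^\top=I$ and $\sum\|a_l\|^2=m$.

*Selecting columns.* Discard the columns with $\|a_l\|^2>50m/n$, of which there are at most $n/50$. By (E), the rest split into $\lceil n/m\rceil$ classes, each with $\sum a_la_l^\top\preceq(100m/n)I$. Discard the classes with fewer than $m/100$ members, which together hold at most $n/50$ columns. By convexity, there is a class of size $N\ge m/100$ such that the distance in (9) is at least $0.28$ when $l$ is uniform in that class.

Let $L$ be the $m\times N$ matrix whose columns are the vectors $a_l/(10\sqrt{m/n})$ of this class. Its operator norm is at most $1$. So we may write $Ag=z'+L\xi$, with $\xi\sim\mathcal N(0,I_N)$ and $z'\sim\mathcal N(0,I-LL^\top)$ independent. The matrix $G=AH$ is standard Gaussian, and
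$$z:=Af^0=z'+L\xi+Gs/\sqrt T.$$
We obtain $Af^1$ by replacing $\xi$ with $\xi+\lambda e_i$, where $i$ is uniform in $[N]$ and
$$\lambda^2=900h^2m/n=O_k(m/n^{1-2/k}).\tag{10}$$

*A first bound, as in [4].* For uniform $i$, the $\chi^2$-divergence of $\xi+\lambda e_i$ from $\xi$ is $(e^{\lambda^2}-1)/N$. It must be at least $4(0.28)^2$, so $\lambda^2\ge\ln(1+0.3N)$. By (10), this gives $m=\Omega_k(n^{1-2/k})$. Substituting back,
$$\lambda^2=\Omega_k(\ln n)=\Omega_k(d).\tag{11}$$

*A second bound.* Let $\Lambda$ be as in Lemma 3. We claim that
$$\Lambda\ge1\quad\text{implies}\quad\lambda>\Lambda\sqrt d/T.\tag{12}$$

We first arrange that the Jacobian $J$ of $Q$ has rank $T$ everywhere. Append $T$ fresh standard Gaussian coordinates to $z'$, $T$ fresh standard Gaussian rows to $G$, and $T$ zero rows to $L$. This appends a block $\tilde z\in\mathbb R^T$ to $z$. Replace $Q$ by $Q+t\tilde z$. Total variation is lower semicontinuous under weak convergence, so the distance remains above $0.27$ for small $t>0$.

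For fixed $z'$ and $G$, the map $R(\xi,s)=Q(z)$ has degree at most $d$. Its Jacobians are $\partial_sR=JG/\sqrt T$ and $\partial_\xi R=JL$. Let $O$ be obtained by orthonormalizing the rows of $J=J(z)$. Then
$$\|(\partial_sR)^{-1}\partial_\xi R\|=\sqrt T\,\|(OG)^{-1}OL\|\le\sqrt T\,\|(OG)^{-1}\|.$$

Now $z'+L\xi$ is standard Gaussian and independent of $(G,s)$. So, conditioned on $(z,s)$ alone, the rows of $G$ are independent Gaussians with covariance $(I+ss^\top/T)^{-1}$. The same holds for the rows of $OG$, since $O$ depends only on $z$.

With probability at least $0.99$ we have $\|s\|^2\le100T$, and this covariance is at least $I/101$. In that case, each row of $OG$ lies within distance $u$ of the span of the others with probability at most $10u$. The sum of the inverse squares of these $T$ distances is $\|(OG)^{-1}\|^2$. Taking $u=1/(1000T)$ gives $\|(OG)^{-1}\|\le1000T^{3/2}$ with overall probability at least $0.98$.

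Thus the probability $\pi$ of Lemma 3 averages to at most $0.02$ over $(z',G)$. If (12) were false, Lemma 3 and convexity would bound the distance by $0.07$. This contradiction proves (12).

*Combining the bounds.* Use (11) when $\Lambda<1$ and (12) when $\Lambda\ge1$. In both cases $\lambda^2=\Omega_k(d\Lambda^2/T^2)$. With (10) and $N\ge m/100$, this reads
$$m^{1-1/d}=\Omega_k\big((2T)^{-2C_0-2}\,d\,n^{1-2/k}\big).$$
Raising to the power $d/(d-1)\in(1,2]$ proves the theorem with $C=4C_0+4$.

*Non-negative vectors.* Add a large constant multiple of $\sqrt{\ln n}$ to every coordinate of $f^0$. With probability at least $0.99$, the result is non-negative and has $k$-norm at most some $h=O_k(n^{1/k}\sqrt{\ln n})$. The shift can be absorbed into $Q$. The only change is an extra factor $\ln n$ in (10). Inequality (11) still follows, and the final bound loses a factor $(\ln n)^{d/(d-1)}\le\ln^2n$. $\square$

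## 4 Conclusions

For linear sketches of real vectors that are read through a sufficiently large constant number of polynomial statistics, the degree determines the number of counters. At fixed accuracy this number is $\Theta(d\,n^{(1-2/k)d/(d-1)})$ throughout the range $k/2<d\le\ln n$. In particular, the exponent $1-\frac1{k-1}$ of [8, 10] is the best possible at degree $k$, even with $n^{o(1)}$ statistics.

We have not determined the exact dependence on $T$ or on $\epsilon$, nor whether a single statistic suffices for the upper bound. It is also open whether the lower bound holds when each statistic may depend on the values of the earlier ones.
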